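# THE SPEED OF LEARNING BY EXPERIMENTATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Bayesian agent with discount factor $\delta$ repeatedly chooses an action in $\mathbb R^d$ without knowing his concave payoff function. We ask how much his remaining ignorance can cost after $t$ periods of optimal experimentation.

Suppose that actions are unconstrained, that the marginal payoff is $\beta$-Lipschitz and is observed exactly, and that the best action has prior variance at most $D^2$. Then the worst case over priors, signals and dimensions is of exact order $\beta D^2[1/t^2+\delta(1-\delta)/t]$. A myopic agent therefore attains Nesterov's accelerated rate under every such prior, while a forward-looking agent can be much slower.

Suppose instead that the agent chooses from a compact interval and observes only his noiseless payoff, which has a Lipschitz derivative. Then the worst case is of exact order $1/t$ for each $\delta\in(0,1)$.

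Finally, on a compact convex action set with bounded continuous marginal payoffs, a myopic agent who observes them exactly has a finite expected total loss, at most linear in $d$.

Keywords: Learning, Experimentation, Rates of Convergence.

## 1 Introduction

This paper studies how quickly an agent who experiments optimally finds out what he needs to know about his payoff function. Aghion, Bolton, Harris and Jullien (1991), henceforth ABHJ, asked whether he does so in the limit. They called this adequate learning, and traced it to local properties of the payoff function such as smoothness. They regarded the path to the limit as a much harder problem, and studied it in one example.

The path matters for their motivating question. Economists often assume that a firm knows its profit function, on the ground that experience will teach it. This defence is only as good as the speed at which experience teaches. Since we seldom know the firm's prior, we would like a speed that does not depend on its form.

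Our measure of ignorance is the *residual loss* $r_t$. This is the expected gap between the true maximum payoff and the payoff from the best action given $t$ observations. Adequate learning means that $r_t\to0$. For concave, continuously differentiable payoff functions we show the following.

(a) Let actions be unconstrained, let the marginal payoff be $\beta$-Lipschitz, and let the best action have prior variance at most $D^2$. A myopic agent who observes his marginal payoff exactly has $r_t\le 2\beta D^2/t^2$. No strategy has a better worst-case order. Unbiased noise of variance $\sigma^2$ adds $2\sigma D/\sqrt t$ to the bound.

(b) In the same setting without noise, consider an optimising agent with discount factor $\delta$. His worst case over priors, dimensions and additional signals is, up to universal constants,
$$\beta D^2\Big[\frac1{t^2}+\frac{\delta(1-\delta)}t\Big].$$

(c) Let the agent observe only his noiseless payoff, as in Section 3.2 of ABHJ, and let the marginal payoff be Lipschitz. Then $r_t=O(1/t)$ for each dimension and each $\delta\in(0,1)$, in the setting of (a) or with bounded payoffs on a compact convex set. This order cannot be improved, even on an interval.

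(d) On a compact convex set, let the marginal payoff be bounded but not necessarily Lipschitz. A myopic agent who observes it exactly has an undiscounted expected total loss that is at most linear in the dimension. This holds in any norm.

The intuition for (a) is that a myopic agent expects his marginal payoff to be zero. He can be far from the optimum only if the marginal payoff is correlated with the optimum's location. Observing it then revises his estimate of the optimum, and also shows him a profitable move. The total amount of revision is limited by the prior variance, and the total gain is limited by the current loss. The two limits together give $1/t^2$.

A forward-looking agent can be diverted from this process. He may prefer a long search for a breakthrough to small improvements that would compound only after his horizon. This produces the second term in (b).

Earlier work on optimal experimentation is mainly about limits, as in Rothschild (1974), McLennan (1984) and Easley and Kiefer (1988). Slivkins, Xu and Zuo (2025) characterise the asymptotic success of greedy rules in structured bandits. Kaji, Kandori and Yamamoto (2026) show that, in a Gaussian regression, optimal learning fails almost surely at regular parameters. Their result is a reason to exclude noise in (c). We know of no earlier sharp rate for the optimal discounted agent that covers arbitrary priors.

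The order $1/t^2$ is familiar for designed algorithms (Nemirovski and Yudin 1983, Nesterov 1983, and, with noise, Lan 2012). Their guarantees do not pass to our agent. He beats any algorithm in discounted value, but (b) shows that he may be far behind it at a distant date.

The closest precedent for (a) is the analysis of subspace-search methods, which goes back to Nemirovski and is made exact by Drori and Taylor (2020). A myopic Bayesian can be viewed as running such a method in a space of random vectors. The idea of charging losses to the movement of a martingale appears in Abernethy et al. (2009) and, in terms of entropy, in Russo and Van Roy (2016).

As for (d), specially built algorithms with horizon-independent loss are given by Gollapudi et al. (2021), Cai et al. (2026) and Sakaue (2026). Cai et al. obtain order $d$ in the Euclidean norm. What is new here is that maximising current expected payoff is enough.

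Section 2 describes the model. Section 3 proves the upper bounds in (a)–(c), and Section 4 proves (d). Sections 5 and 6 give the examples that establish the lower bounds. Section 7 concludes. The remaining proofs are in the Appendix.

## 2 The Model

Nature draws $\theta$ from a prior $Q$. In period $t=0,1,\dots$ the agent chooses $x_t\in X\subset\mathbb R^d$ and obtains the mean payoff $b(x_t,\theta)$. He observes a signal $y_t$, which is a Borel function of $x_t$, $\theta$ and a shock. The shocks are i.i.d. and independent of $\theta$. All spaces are complete separable metric spaces, and $b$ is Borel.

A strategy makes $x_t$ a Borel function of $y_0,\dots,y_{t-1}$. These signals generate $\mathcal F_t$, and $E_t$ denotes expectation given $\mathcal F_t$. The Euclidean norm is $|\cdot|$, and $C$ and $c$ denote positive universal constants.

We assume throughout that $b(\cdot,\theta)$ is concave and continuously differentiable. Let $M(\theta)$ be its maximum, let $x^*=x^*(\theta)$ be a measurable maximiser, and let $L(x,\theta)=M(\theta)-b(x,\theta)$ be the loss. We use one of two assumptions on actions:

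**(U)** $X=\mathbb R^d$; $\nabla b(\cdot,\theta)$ is $\beta$-Lipschitz; the set of maximisers of $b(\cdot,\theta)$ is non-empty and bounded; and $E|x^*-Ex^*|^2\le D^2$.

**(C)** $X$ is compact and convex with non-empty interior, and $b$ is bounded.

We also use one of two assumptions on observations:

**(P)** $y_t$ includes $b(x_t,\theta)$.

**(G$_\sigma$)** $y_t$ includes $\nabla b(x_t,\theta)+\xi_t$, where $E[\xi_t\mid\theta,\mathcal F_t]=0$ and $E|\xi_t|^2\le\sigma^2$ under every strategy.

In either case the signal may contain anything else as well.

There is always an $\mathcal F_t$-measurable *myopic action* $u_t$ that minimises the posterior expected loss. Under (U), that loss is finite because $L\le\beta|x-x^*|^2/2$, and it is coercive by Fatou's lemma. Moreover $E_t\nabla b(u_t,\theta)=0$ under (U). Put
$$r_t=EL(u_t,\theta),\qquad \ell_t=EL(x_t,\theta),\qquad e_t=\ell_t-r_t,\qquad U_t=(1-\delta)\sum_{j\ge0}\delta^j\ell_{t+j}.$$
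The residual loss $r_t$ is non-increasing. In the notation of ABHJ it is $E[M(\theta)-m(Q_t)]$. The quantity $e_t\ge0$ is the current cost of experimentation.

A strategy is *myopic* if $e_t=0$ for all $t$. For $\delta=0$ the optimal strategies are, by definition, the myopic ones. For $0<\delta<1$ a strategy is *optimal* if it minimises $U_0$, and *$\epsilon$-optimal* if it comes within $\epsilon$ of the infimum.

ABHJ point out that an optimum need not exist. We therefore state our results for
$$r_t^*=\lim_{\epsilon\downarrow0}\ \sup\{r_t:\text{ the strategy is }\epsilon\text{-optimal}\}.$$
For $\delta=0$ the supremum is over myopic strategies. Clearly $r_t^*$ bounds the residual loss of every optimal strategy. We write the proofs of the upper bounds for an optimal strategy. The Appendix shows that the same proofs bound $r_t^*$, whether or not an optimum exists.

**Lemma 2.1** Under an optimal strategy, $U_t\le r_t$ for all $t$, and for all $s$
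$$\sum_{t\ge s}\big[e_t+(r_t-U_t)\big]\le\frac{\delta}{1-\delta}\,r_s. \tag{2.1}$$

**Proof** The case $\delta=0$ is trivial. Otherwise no change of strategy from date $t$ on can lower $U_t$. Repeating $u_t$ forever gives $r_t$, so $U_t\le r_t$. Next, $U_t=(1-\delta)\ell_t+\delta U_{t+1}$ implies $\ell_t-U_t=\delta(U_t-U_{t+1})/(1-\delta)$. Sum over $t\ge s$. □

This is a summed form of the argument for Theorem 2.2 of ABHJ; see also Rosenberg, Solan and Vieille (2010). It implies $r_t\le\ell_t\le r_t/(1-\delta)$. So, for fixed $\delta$, the actual loss has the same order as the residual loss.

**Lemma 2.2** Suppose that, for every $\epsilon>0$, the number of dates with $\epsilon<r_t\le2\epsilon$ is at most $\sqrt{A_1/\epsilon}+A_2/\epsilon+(A_3/\epsilon)^2$. Then for $t\ge1$
$$r_t\le 144A_1/t^2+12A_2/t+4A_3/\sqrt t .$$

**Proof** Apply the hypothesis to $\epsilon,2\epsilon,4\epsilon,\dots$ and add. The number of dates at which the residual loss exceeds $\epsilon$ is at most four times the expression in the hypothesis. If $\epsilon$ is at least the claimed bound, this number is at most $t$. But $r_t>\epsilon$ would give $t+1$ such dates. □

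## 3 Fast Learning Results

### 3.1 The myopic case

Assume (U), and let $\mu_t=E_tx^*$ be the agent's estimate of the best action. In general it is not the action he takes. Put $\Delta_t=\mu_{t+1}-\mu_t$ and $w_t=E|\Delta_t|^2$. Martingale increments are orthogonal, so
$$\sum_{t\ge s}w_t\le E|x^*-\mu_s|^2\le D^2. \tag{3.1}$$

**Lemma 3.1** Suppose that (U) and (G$_\sigma$) hold. Then every strategy satisfies
$$r_t\le\sqrt{2\beta w_t(r_t-r_{t+1})}+\sigma\sqrt{w_t}+D\sqrt{2\beta e_t}. \tag{3.2}$$

**Proof** We may assume that $e_t<\infty$. Let $g=\nabla b(u_t,\theta)$ and $g'=\nabla b(x_t,\theta)$. Both are square integrable, since $|\nabla b|^2\le2\beta L$.

Concavity gives $L(u_t,\theta)\le g\cdot(x^*-u_t)$. Since $E_tg=0$, we may replace $u_t$ by $\mu_t$ in the second factor when taking the conditional expectation. Hence
$$r_t\le E[g\cdot(x^*-\mu_t)]=E[g\cdot\Delta_t]+E[g\cdot(x^*-\mu_{t+1})].$$

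Consider the first term. For every real $\alpha$, the action $u_t+\alpha\Delta_t$ is available at date $t+1$. So
$$r_{t+1}\le r_t-\alpha E[g\cdot\Delta_t]+\beta\alpha^2w_t/2 .$$
Optimising over $\alpha$ gives $E[g\cdot\Delta_t]\le\sqrt{2\beta w_t(r_t-r_{t+1})}$.

Consider the second term. The vector $g'+\xi_t$ is $\mathcal F_{t+1}$-measurable, so it is orthogonal to $x^*-\mu_{t+1}$. Also $\xi_t$ is orthogonal to $x^*-\mu_t$. Therefore
$$E[g\cdot(x^*-\mu_{t+1})]=E[(g-g')\cdot(x^*-\mu_{t+1})]+E[\xi_t\cdot\Delta_t]\le D\sqrt{E|g-g'|^2}+\sigma\sqrt{w_t}.$$

Finally, the standard inequality for a convex function with $\beta$-Lipschitz gradient (Nesterov 2004, Theorem 2.1.5) gives
$$L(x_t,\theta)\ge L(u_t,\theta)-g\cdot(x_t-u_t)+|g-g'|^2/(2\beta).$$
The middle term has conditional mean zero. So $E|g-g'|^2\le2\beta e_t$. □

**Theorem 3.1** Suppose that (U) and (G$_\sigma$) hold. Then every myopic strategy satisfies
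$$r_t\le\frac{2\beta D^2}{t^2}+\frac{2\sigma D}{\sqrt t}\qquad(t\ge1).$$
If $\sigma=0$, every strategy that is myopic from date $s$ on satisfies
$$r_{s+j}\le\frac{r_s}{1+r_sj^2/(2\beta D^2)}\qquad(j\ge0). \tag{3.3}$$

**Proof** Let the strategy be myopic from date $s$ on, and suppose that $r=r_{s+j}>0$. For $s\le t<s+j$, divide (3.2) by $r_t$. Since $(r_t-r_{t+1})/r_t^2\le1/r_{t+1}-1/r_t$, we obtain
$$1\le\sqrt{2\beta w_t\,(1/r_{t+1}-1/r_t)}+\sigma\sqrt{w_t}/r.$$
Sum over these dates, and use the Cauchy–Schwarz inequality and (3.1):
$$j\le\sqrt{2\beta D^2(1/r-1/r_s)}+\sigma D\sqrt j/r.$$
For $\sigma=0$ this is (3.3). In general it gives
$$r\le\frac{\sqrt{2\beta D^2r}}j+\frac{\sigma D}{\sqrt j}\le\frac r2+\frac{\beta D^2}{j^2}+\frac{\sigma D}{\sqrt j}.\qquad\square$$

**Corollary** Suppose in addition that $\sigma=0$ and $L(x,\theta)\ge\alpha|x-x^*|^2/2$ for some $\alpha>0$. Then a myopic agent's expected loss at least halves every $\lceil\sqrt{8\beta/\alpha}\rceil$ periods.

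**Proof** We have $E|x^*-\mu_s|^2\le E|x^*-u_s|^2\le2r_s/\alpha$. By (3.1), this quantity may replace $D^2$ in (3.3). □

These are the orders achieved by accelerated gradient methods. The agent obtains them without any rule for step sizes or momentum.

For an example with noise, consider a retailer who buys perishable stock at unit cost $k>0$, sells at price $p>k$, and sees only whether he has run out. Then $p\,1\{\text{stock-out}\}-k$ is an unbiased estimate of his marginal profit. Theorem 3.1 applies to any prior over demand distributions whose densities have a common bound, provided that the optimal stock has finite variance.

### 3.2 The discounted case

**Theorem 3.2** Suppose that (U) and (G$_\sigma$) hold, and that $0\le\delta<1$. Then for $t\ge1$
$$r_t^*\le C\Big[\frac{\beta D^2}{t^2}+\frac{\delta}{1-\delta}\,\frac{\beta D^2}t+\frac{\sigma D}{\sqrt t}\Big]. \tag{3.4}$$
If $\sigma=0$, then
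$$r_t^*\le C\beta D^2\Big[\frac1{t^2}+\frac{\delta(1-\delta)}t\Big]. \tag{3.5}$$

An impatient agent is fast because he stays near the myopic action. A patient agent is fast because he could always switch to myopic behaviour, and must do at least as well. The next lemma makes the second argument precise.

**Lemma 3.2** Let $0<\delta<1$ and $A\ge r_0$. Suppose that an optimal strategy satisfies, for all $t$,
$$U_t\le(1-\delta)\sum_{j\ge0}\frac{\delta^j\,r_t}{1+r_t\lfloor j/2\rfloor^2/A}. \tag{3.6}$$
Then $r_t\le CA\,[1/t^2+(1-\delta)/(\delta t)]$.

**Proof** See Appendix. □

**Proof of Theorem 3.2** Take $n$ consecutive dates with $\epsilon<r_t\le2\epsilon$, and sum (3.2) over them. The Cauchy–Schwarz inequality, (3.1) and (2.1) give
$$n\epsilon\le2D\sqrt{\beta\epsilon}+\sigma D\sqrt n+2D\sqrt{\beta n\epsilon\,\delta/(1-\delta)}.$$
One of the three terms is at least $n\epsilon/3$. Hence
$$n\le6D\sqrt{\beta/\epsilon}+\frac{9\sigma^2D^2}{\epsilon^2}+\frac{36\beta D^2\delta}{(1-\delta)\epsilon}.$$
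Lemma 2.2 now gives (3.4), and therefore (3.5) when $\delta\le1/2$.

Let $\sigma=0$ and $\delta>1/2$. The agent could behave myopically from date $t$ on. So (3.3) implies (3.6) with $A=2\beta D^2$. Also $r_0\le EL(Ex^*,\theta)\le\beta D^2/2$. Lemma 3.2 gives (3.5). □

### 3.3 The case of observed payoffs

An agent who sees only his payoff can measure slopes by local experiments, as in ABHJ. Such experiments cost almost nothing, but they take time.

**Theorem 3.3** Suppose that (P) holds, that $0<\delta<1$, and that $t\ge1$.

(i) Under (U),
$$r_t^*\le Cd^2\beta D^2\Big[\frac1{t^2}+\frac{1-\delta}{\delta t}\Big].$$

(ii) Under (C), suppose that $\nabla b(\cdot,\theta)$ is $\beta$-Lipschitz, and put $K=\max\{r_0,\beta(\operatorname{diam}X)^2\}$. Then
$$r_t^*\le\frac{CK}{\delta^d(1-\delta)\,t}.$$

**Proof** See Appendix. □

Part (ii) with $d=1$ supplies a rate for Theorem 3.2 of ABHJ when payoffs are concave and have a Lipschitz derivative. Part (i) shows that a patient agent with unconstrained actions obtains the accelerated order up to dates of order $1/(1-\delta)$, even though he observes no slopes.

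## 4 The Total Cost of Ignorance

We now drop the Lipschitz condition on the marginal payoff. Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $\|\cdot\|_*$ be its dual. In this section we assume (C) and

**(B)** $x^*(\theta)$ lies in a fixed $\|\cdot\|$-ball of radius $R$, and $\|\nabla b(x,\theta)-\nabla b(x,\theta')\|_*\le S$ for all $x,\theta,\theta'$.

These assumptions imply that the gradients are uniformly bounded.

**Theorem 4.1** Suppose that (C), (B) and (G$_0$) hold. Then every myopic strategy satisfies
$$\sum_{t=0}^\infty\ell_t\le2dSR.$$

Thus the expected loss over the whole future is at most $2d$ times the one-period stake $SR$. The proof rests on an inequality for martingales.

**Lemma 4.1** Let $(\mathcal G_t)$ be a filtration, and let $x^*$ be a random vector in a fixed ball of radius $R$. Let $x_t$ be bounded and $\mathcal G_t$-measurable. Let $\gamma_t$ be $\mathcal G_{t+1}$-measurable, with $E[\gamma_t\mid\mathcal G_t]=0$ and $\|\gamma_t\|_*\le S$. Put $\lambda_t=\gamma_t\cdot(x^*-x_t)$. Then for every $T$
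$$\sum_{t<T}E\lambda_t^+\le2dSR+2(d+2)\sum_{t<T}\sqrt{E(\lambda_t^-)^2}.$$

The idea is to move an auxiliary random vector a positive distance along each $\gamma_t$ without changing its distribution. The device recalls the exponential perturbations of Kalai and Vempala (2005) and the event times of Bouchard-Côté, Vollmer and Doucet (2018).

**Proof** By scaling, let $S=1$. Let $\nu$ be the density on $\mathbb R^d$ proportional to $\exp(-\|y\|_*)$. If $Y$ has density $\nu$, then $EY=0$ and $\|Y\|_*$ has the gamma distribution with shape $d$. So $E\|Y\|_*=d$ and $E(1+\|Y\|_*)^2\le(d+2)^2$.

Given $y$ and $\gamma$ with $\|\gamma\|_*\le1$, define a random step $\tau\ge0$ by
$$P(\tau>s)=e^{-s}\,\nu(y+s\gamma)/\nu(y).$$
The right side is non-increasing, because $s+\|y+s\gamma\|_*$ is non-decreasing. It lies between $e^{-2s}$ and $\min\{1,e^{\|y\|_*-s}\}$. Hence
$$1/2\le E\tau\le1+\|y\|_*. \tag{4.1}$$
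Now draw the starting point $Y$ from $\nu$. For smooth $\varphi$ with compact support,
$$E\varphi(Y+\tau\gamma)-E\varphi(Y)=\int\!\!\int_0^\infty e^{-s}\nu(y+s\gamma)\,\gamma\cdot\nabla\varphi(y+s\gamma)\,ds\,dy=\gamma\cdot\int\nu\,\nabla\varphi. \tag{4.2}$$
This expression is linear in $\gamma$.

Let $Y_T$ have density $\nu$ and be independent of $\mathcal G_T$ and $x^*$ jointly. Working backwards, put $Y_t=Y_{t+1}+\tau_t\gamma_t$. Here $\tau_t$ is drawn as above, with $y=Y_{t+1}$ and $\gamma=\gamma_t$, using fresh independent randomness.

We claim that $Y_t$ has density $\nu$ and is independent of $\mathcal G_t$. Suppose that this holds at $t+1$. Then (4.2) gives
$$E[\varphi(Y_t)\mid\mathcal G_{t+1}]=\int\nu\varphi+\gamma_t\cdot\int\nu\nabla\varphi .$$
Conditioning on $\mathcal G_t$ removes the last term, which proves the claim.

It follows that $E[\tau_t\gamma_t\cdot x_t]=E[(Y_t-Y_{t+1})\cdot x_t]=0$. Therefore
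$$\sum_{t<T}E[\tau_t\lambda_t]=E[(Y_0-Y_T)\cdot x^*]=E[Y_0\cdot x^*]\le dR,$$
where we used $EY_0=0$ to centre the ball. Finally, condition on $x^*$, $\mathcal G_T$ and $Y_{t+1}$, and apply (4.1) and the Cauchy–Schwarz inequality:
$$E[\tau_t\lambda_t]\ge\tfrac12E\lambda_t^+-(d+2)\sqrt{E(\lambda_t^-)^2}.\qquad\square$$

**Proof of Theorem 4.1** Let $g_t=\nabla b(x_t,\theta)$ and $\gamma_t=g_t-E_tg_t$. The first-order condition says that $(E_tg_t)\cdot(x-x_t)\le0$ for all $x\in X$. Hence
$$\lambda_t\ge g_t\cdot(x^*-x_t)\ge L(x_t,\theta)\ge0.$$
Apply Lemma 4.1. □

As a statement about all norms, Theorem 4.1 is sharp to within a factor of four. Let $X=[-1,1]^d$, let $\theta$ be uniform on $\{-1,1\}^d$, and let the signal be the gradient. Put $b(x,\theta)=F(\theta_1x^1,\dots,\theta_dx^d)$. Here $F$ is the convolution of $\min_i(y^i+i\epsilon)$ with a smooth symmetric density supported in $[-\epsilon/4,\epsilon/4]^d$, and $\epsilon$ is small. In the supremum norm, (B) holds with $R=1$ and $S=2$.

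Suppose that the agent knows just $\theta_1,\dots,\theta_k$, where $k<d$. By symmetry, concavity and monotonicity, $(\theta_1,\dots,\theta_k,0,\dots,0)$ is a myopic action. It reveals only $\theta_{k+1}$ and loses $1-k\epsilon$. The total loss therefore tends to $d$ as $\epsilon\to0$, while the bound is $4d$.

There is a corresponding bound on the optimal value when only payoffs are observed.

**Theorem 4.2** Suppose that (C), (B) and (P) hold. Then, for every $\delta<1$, the infimum of $U_0$ over strategies is at most $2d(d+1)SR\,(1-\delta)$.

**Proof** See Appendix. □

## 5 Slow Learning with Observed Marginal Payoffs

In this section we show that both terms in (3.5) are needed.

**Theorem 5.1** Fix $\beta,D>0$ and $t\ge1$.

(i) There is a problem satisfying (U) and (G$_0$) in which every strategy has $r_t\ge c\beta D^2/t^2$.

(ii) Let $0<\delta<1$ and $t\ge1/(1-\delta)$. There is a problem satisfying (U) and (G$_0$) that has an optimal strategy, and in which every optimal strategy has $r_t\ge c\beta D^2\delta(1-\delta)/t$.

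**Corollary** For all $t\ge1$ and $0\le\delta<1$, the supremum of $r_t^*$ over all problems satisfying (U) and (G$_0$), in all dimensions, lies between two universal positive multiples of
$$\beta D^2\Big[\frac1{t^2}+\frac{\delta(1-\delta)}t\Big].$$

The corollary follows from (3.5) and Theorem 5.1, since the first term dominates when $t<1/(1-\delta)$. Note also that a myopic agent facing the problem in (ii) has $r_t\le2\beta D^2/t^2$. So foresight can raise the residual loss by an arbitrarily large factor.

Part (i) is classical in substance. We use a chain of hidden directions in the manner of Nemirovski and Yudin (1983), Guzmán and Nemirovski (2015) and Woodworth and Srebro (2016). For (ii) we tune the growth of its slopes to the discount factor, and offer the agent a second way to learn.

Replacing $b(x,\theta)$ by $\beta D^2b(x/D,\theta)$ reduces the theorem to the case $\beta=D=1$. Fix $M>0$ and $1<q\le2$, and put
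$$a_i^2=\frac{M^2q^i}{q-1},\qquad c_i=4\sum_{k=1}^ia_k^2,\qquad G_j=\frac{40M^2q^j}{(q-1)^2},$$
with $a_i>0$. Then $\sum_{i\ge1}M^2/a_i^2=1$ and $c_{j+2}+2a_{j+2}^2\le G_j$. Choose $n\ge2$ with $c_n\ge M$.

Divide $d=nN$ coordinates into $n$ blocks of size $N$. Let $v_1$ be a known basis vector in the first block. For $i\ge2$, let $v_i$ be uniformly distributed over the basis vectors of block $i$, independently across $i$. Put $\theta=(v_2,\dots,v_n)$ and
$$f(x)=\min\Big\{M-2a_n(|x|-1)^+,\ \min_{i\le n}(a_iv_i\cdot x+c_i)\Big\},\qquad b(x,\theta)=\max_{x'}\Big[f(x')-\tfrac12|x'-x|^2\Big].$$
This is a Moreau envelope. It is concave, and its gradient is $1$-Lipschitz and equals $x'-x$ at the maximiser $x'$. Also $f\le b\le M$. The value $M$ is attained at $x^*=\sum_{i\le n}(M/a_i)v_i$, and all maximisers lie in the unit ball. So (U) holds. For now, let the signal consist of the payoff and its gradient.

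**Lemma 5.1** The signal at $x=0$ does not depend on $\theta$, and $0\le b(0,\theta)\le G_0$. Moreover there are numbers $\epsilon_N$, tending to zero as $N\to\infty$, such that every strategy satisfies
$$P\big(b(x_j,\theta)>G_j\big)\le(j+1)\epsilon_N\quad\text{for all }j.$$

**Proof** Let $b_k$ be defined like $b$, but with the affine pieces $i>k$ deleted. Suppose that the deleted pieces are not active at $x'$. Then $x'$ is a local maximiser, and hence a global one, in the definition of $b_k(x)$. So $b$ and $b_k$ give the same signal at $x$.

Put $\rho=2+M/a_n+2a_n$. We always have $|x'-x|\le2a_n$. So if $|x|>\rho$, then
$$M-2a_n(|x'|-1)<-a_n|x'|.$$
In this case no affine piece is active, and $b(x,\theta)<0$.

Suppose next that $k<n$ and that $|v_i\cdot x|\le a_i$ for all $i>k$. The first-order condition for $x'$ has the form
$$(1+\kappa)x'=x+\sum_ip_ia_iv_i,\qquad \kappa\ge0,\quad 0\le p_i\le1 .$$
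Hence $-a_i\le v_i\cdot x'\le2a_i$ for $i>k$. At $x'$, piece $k+1$ is therefore at most $c_{k+1}+2a_{k+1}^2$. Any later piece $i$ is at least $c_i-a_i^2\ge c_{k+1}+3a_i^2$, so it is inactive. Thus $b$ and $b_{k+1}$ give the same signal at $x$, and $b(x,\theta)\le c_{k+1}+2a_{k+1}^2$. Taking $x=0$ and $k=0$, and noting that $f(0)\ge0$, proves the first assertion.

Now run the strategy on artificial signals, using $b_{j+2}$ in period $j$. Its action $\tilde x_j$ depends only on the $v_i$ with $i\le j+1$. Call period $j$ exceptional if $|\tilde x_j|\le\rho$ and $|v_i\cdot\tilde x_j|>a_i$ for some $i>j+1$. By independence, this has probability at most $\epsilon_N=n\rho^2/(Na_1^2)$.

If none of the periods $0,\dots,j$ is exceptional, the artificial and true runs agree through period $j$, and $b(x_j,\theta)\le G_j$. When $j+2>n$, this last inequality holds simply because $M\le c_n\le G_j$. □

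**Proof of Theorem 5.1** For (i), take $q=1+1/t$ and $M=1/(240t^2)$, so that $G_t\le M/2$. Apply Lemma 5.1 with the action at date $t$ replaced by $u_t$. For large $N$ we obtain
$$r_t\ge M/2-(t+1)\epsilon_NM\ge M/4.$$

For (ii), take
$$q=\frac2{1+\delta},\qquad M=\frac{\delta(1-\delta)}{5120\,t},\qquad\lambda=\frac1{2t}.$$
Add a lottery to the signal: whenever the agent chooses $x=0$, he is told $\theta$ with probability $\lambda$. Call this a win.

Both $q-1$ and $1-\delta q$ are at least $(1-\delta)/2$. Hence
$$G_0\le M/4,\qquad(1-\delta)\sum_i\delta^iG_i\le\frac{320M^2}{(1-\delta)^2}.$$
Let $M'=M-b(0,\theta)\ge M/2$. The *waiting strategy* chooses $0$ until a win, and $x^*$ afterwards. Its expected discounted sum of losses is $V=M'/(1-\delta+\delta\lambda)$. Put
$$\Lambda=M'-(1-\delta)V=\frac{M'\delta\lambda}{1-\delta+\delta\lambda}\ge\frac{M\delta}{8t(1-\delta)}=\frac{640M^2}{(1-\delta)^2}.$$
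The $G_i$ increase. So their $\delta$-weighted average over $i\le m$ is at most their $\delta$-weighted average over all $i$, which is at most $\Lambda/2$. Thus
$$\sum_{i=0}^m\delta^i(\Lambda-G_i)\ge\Lambda/2\quad\text{for all }m. \tag{5.1}$$

Consider any strategy with $x_0\ne0$. Given $\theta$, let $x_j$ be its actions along the path with no win, and let $P_j$ be the probability of no win before period $j$. Write
$$V=\sum_j(\delta^jP_j-\delta^{j+1}P_{j+1})V .$$
The $j$th term is $\delta^jP_jM'$ if $x_j=0$, and $\delta^jP_j(M'-\Lambda)$ otherwise.

Let $0=j_0<j_1<\cdots$ be the periods with non-zero actions. Losses after a win are non-negative, and $b(0,\theta)\ge0$. So, given $\theta$, the strategy's discounted loss exceeds $V$ by at least
$$\sum_i\omega_i\,\delta^i\big[\Lambda-b(x_{j_i},\theta)\big],\qquad\omega_i=[\delta(1-\lambda)]^{j_i-i}.$$
We put $\omega_i=0$ if $j_i$ does not exist.

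The weights $\omega_i$ are non-increasing, with $\omega_0=1$. By (5.1) and summation by parts, $\sum_i\omega_i\delta^i(\Lambda-G_i)\ge\Lambda/2$. Next, unsuccessful plays of $0$ are uninformative. Deleting them leaves a strategy for the problem without the lottery, to which Lemma 5.1 applies. The expected excess loss is therefore at least
$$\Lambda/2-M\epsilon_N/(1-\delta)^2,$$
which is positive for large $N$.

Unsuccessful plays of $0$ leave beliefs unchanged, so the same argument applies whenever the first non-zero action comes before a win. Hence waiting is optimal, and every optimal strategy waits. With probability at least $1/2$ there is no win before date $t$. Therefore, for large $N$,
$$r_t\ge\tfrac12(M-G_0-\epsilon_NM)\ge M/4.\qquad\square$$

## 6 Slow Learning with Observed Payoffs

The last example used many dimensions and an additional signal. We now give an example with neither. It satisfies all the assumptions of Theorem 3.2 of ABHJ.

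**Theorem 6.1** For each $0<\delta<1$ there is $c(\delta)>0$ with the following property. For every $t\ge1$ there is a problem satisfying (C) in which

- $X=[-1,1]$ and the signal is the payoff alone;
- the marginal payoff is $2$-Lipschitz and $L\le1$;
- for all small $\epsilon$, every $\epsilon$-optimal strategy has $r_t\ge c(\delta)/t$.

Together with Theorem 3.3(ii), this shows that the worst case in the one-dimensional model is of exact order $1/t$ for each such $\delta$.

In the example, the payoff rises gently up to an unknown point $\kappa$ and then turns down. The agent can search for $\kappa$ directly, but he must begin with very small steps. Alternatively, he can look for a tiny irregularity in the payoff function whose height reveals $\kappa$. He prefers the second search, although it takes a long time.

Since $r_t$ is non-increasing, it suffices to treat $t$ so large that $t\ge1/(1-\delta)$ and $\delta^t\le(1-\delta)/2$. Put
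$$W=\frac2{1-\delta},\qquad v_0=\frac W{W-1},\qquad I(v)=\int_1^v\frac{(v-y)^2}{y^2}\,dy,\qquad\Gamma=\max\Big\{1,\frac4{I(v_0)}\Big\},$$
$$h_0=\frac\delta{1000\,t},\qquad a=\frac{h_0}\Gamma,\qquad\omega=\frac a{12t},\qquad\lambda=\frac1{3t}.$$
Note that $\Gamma$ depends only on $\delta$.

Let $\theta=(\kappa,\zeta)$ have independent components. The density of $\kappa$ at $k\in[h_0,1]$ is $(1+h_0/k^2)/(2(1-h_0))$, and $\zeta$ is uniform on $[-3a/4,-a/4]$. Let $\psi:\mathbb R\to[0,1]$ be smooth, positive exactly on $(-1,1)$, and equal to $1$ on $[-1+\gamma,1-\gamma]$. Define
$$f(x)=ax-\tfrac12(x^-)^2,\qquad b_0(x,\kappa)=f(x)-\tfrac12\big((x-\kappa)^+\big)^2,$$
$$b(x,\theta)=b_0(x,\kappa)+\eta\,\kappa\,\psi\big((x-\zeta)/\omega\big).$$

We choose first $\gamma>0$ and then $\eta>0$ sufficiently small. The last term is supported in $(-a,0)$, where $b_0''=-1$. So $b$ is concave with a $2$-Lipschitz derivative. It has the same maximum $M$ and maximiser as $b_0$, and $a\kappa\le M\le a\kappa+a^2/2$. Also $L\le1$.

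For $h\in[h_0,1]$ put
$$J(x,h)=E\big[(M-b_0(x,\kappa))\,1\{\kappa\ge h\}\big],\qquad\rho=J(h_0,h_0).$$
Then $\rho\ge aE(\kappa-h_0)\ge a/16$. The next lemma shows that direct search has a discounted value of order only $a^2$.

**Lemma 6.1** For all $x\in X$ and $h\in[h_0,1]$, with $h'=\max\{h,x\}$,
$$\rho-J(x,h)\le Wah-\delta Wah'.$$

**Proof** Write $h'=vh$. We have
$$\rho-J(x,h)=E\big[(M-ah_0)1\{\kappa<h\}\big]+E\big[(b_0(x,\kappa)-ah_0)1\{\kappa\ge h\}\big].$$
Now $M-ah_0\le a\kappa$, and the density of $\kappa$ is at least $h_0/(2k^2)$. So the right side is at most $ahv-h_0hI(v)/4$.

Since $1+\delta W=W-1$, it remains to show that $(W-1)v-W\le\Gamma I(v)/4$. For $v\le v_0$ the left side is non-positive. For $v>v_0$ it is at most $(v-1)/(v_0-1)$. This is at most $I(v)/I(v_0)$, because $I$ is convex and $I(1)=0$. □

**Proof of Theorem 6.1** Call a period *quiet* if the observed payoff is $f(x)$. This happens exactly when $x\le\kappa$ and $|x-\zeta|\ge\omega$. A strategy determines the sequence $x_0,x_1,\dots$ that it plays as long as all periods are quiet. Put
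$$h_j=\max\{h_0,x_0,\dots,x_{j-1}\},\qquad q_j=P\big(|x_i-\zeta|\ge\omega\text{ for all }i<j\big).$$
Each period lowers $q_j$ by at most $\lambda$, and a positive action does not lower it. By independence, the event that all earlier periods were quiet contributes at least $q_jJ(x_j,h_j)-\eta$ to $\ell_j$.

Suppose that $s<t$ is the first date with $x_s>h_0$. By Lemma 6.1, every partial sum of
$$\sum_j\delta^j\big[\rho-J(x_{s+j},h_{s+j})\big]$$
is at most $Wah_0$. By summation by parts, the same bound holds after inserting the non-increasing weights $q_{s+j}$. So the event that the periods before $s$ were quiet contributes to $U_s$ at least
$$(1-\delta)\rho\sum_j\delta^j\big[q_s-\lambda(j-1)^+\big]-2ah_0-\eta. \tag{6.1}$$

Here is an alternative on that event. Divide the range of $\zeta$ into $3t$ cells of length $2\omega$. Each earlier action examined parts of at most two cells, so at least $t$ cells are untouched. Try the centres of $t$ such cells in turn, and play $0$ if all these trials are quiet. If some payoff exceeds $f(x)$, take the excess to be $\eta\kappa$, and play forever an action in $X$ that is best for this value of $\kappa$.

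Each trial succeeds with unconditional probability $\lambda$. The probability of inferring a wrong value of $\kappa$ is at most $\gamma$. Moreover $J(x,h_0)\le\rho+3ah_0$ for $x\in[-a,0]$. So the contribution to $U_s$ becomes at most
$$(1-\delta)\rho\sum_j\delta^j\big[q_s-\lambda\min\{j,t\}\big]+3ah_0+\gamma. \tag{6.2}$$
The difference between (6.1) and (6.2) is
$$\rho\lambda\delta\,\frac{1-\delta-\delta^t}{1-\delta}-5ah_0-\eta-\gamma\ \ge\ \frac{a\delta}t\Big(\frac1{96}-\frac1{200}\Big)-\eta-\gamma\ >\ 0 .$$
The alternative therefore lowers $U_0$ by a positive amount that is bounded below independently of the strategy.

Hence, for small $\epsilon$, every $\epsilon$-optimal strategy has $h_t=h_0$. Also $q_t\ge2/3$. Lemma 6.1 gives $J(x,h_0)\ge\rho-Wah_0$ for all $x$, and $Wh_0\le1/500$. Thus
$$r_t\ge\frac23\Big(\frac a{16}-\frac a{500}\Big)-\eta\ge\frac a{50}=\frac{\delta}{50000\,\Gamma\,t}.\qquad\square$$

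## 7 Conclusion

For smooth concave payoffs, the process of adjustment can be bounded sharply without solving the agent's dynamic programme and without specifying his prior.

Our first finding is that myopia is a very good way to learn when marginal payoffs are observed exactly. It achieves the best worst-case order in the smooth unconstrained problem. It also has a bounded total cost in the compact problem.

Our second finding is that optimal learning need not be fast learning. With exactly observed marginal payoffs and unconstrained actions, the worst-case penalty for foresight is proportional to $\delta(1-\delta)/t$. It is therefore greatest at intermediate degrees of patience. With observed payoffs on an interval, the worst-case order is $1/t$ for every $\delta\in(0,1)$.

The lower bounds are worst-case statements, and the examples depend on the date $t$. We have not determined the sharp dependence on $\delta$ and $d$ when only payoffs are observed. Nor have we shown that the order $1/t^2$ survives binding constraints on actions.

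## Appendix

**Nearly optimal strategies.** Fix $\delta>0$ and a date $T$. Take $\epsilon_k$-optimal strategies, with $\epsilon_k\to0$, whose residual losses at $T$ tend to $r_T^*$. For each $t$, the numbers $r_t$, $\ell_t$ and, under (U), $w_t$ are bounded in $k$. Pass to a subsequence along which they all converge, and define $e_t$ and $U_t$ from the limits.

Monotonicity of $r_t$, the inequality $e_t\ge0$, and the relations (3.1) and (3.2) do not rely on optimality. They therefore hold in the limit whenever their assumptions apply.

Optimality is used in Sections 2 and 3 only through inequalities of the form $U_t\le\Phi(r_t)$, with $\Phi$ continuous. These are $U_t\le r_t$, (3.6), and (A.1) below. Each is obtained by changing the strategy from date $t$ on, so the $k$th strategy satisfies it with error at most $\epsilon_k\delta^{-t}$. By Fatou's lemma the limits satisfy it exactly. The proofs therefore apply to the limiting sequences, and so bound $r_T^*$.

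**Proof of Lemma 3.2** Put $H=1/(1-\delta)$. Suppose that there are $n\ge1$ consecutive dates with $\epsilon<r_t\le2\epsilon$, the first being $s$. Then $\epsilon<A$.

Suppose first that $\epsilon H^2\le324A$, and let $j_0=\max\{2,\lceil H/2\rceil\}$. Bernoulli's inequality gives $\delta^{\lceil H/2\rceil-1}\ge1/2$, so $\delta^{j_0}\ge\delta^2/2$. For $j\ge j_0$ we have $\lfloor j/2\rfloor\ge H/6$. At each of the $n$ dates, $k_t=r_tH^2/(36A)$ is at most $18$. So (3.6) gives
$$r_t-U_t\ge\frac{\delta^2}2\,\frac{r_tk_t}{1+k_t}\ge\frac{\delta^2\epsilon^2H^2}{1368A}.$$
By (2.1) these quantities sum to at most $2\epsilon\delta H$. Hence $n\le2736A/(\delta H\epsilon)$.

Suppose next that $\epsilon H^2>324A$. We have
$$HU_s\ge\epsilon\sum_{j<n}\delta^j\ge\epsilon\min\{n,H\}/2 .$$
On the other hand, (3.6) gives
$$HU_s\le2\sum_{m\ge0}\frac{2\epsilon}{1+2\epsilon m^2/A}\le4\epsilon+\pi\sqrt{2\epsilon A}\le9\sqrt{\epsilon A}.$$
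So $\min\{n,H\}\le18\sqrt{A/\epsilon}<H$. Hence $n\le18\sqrt{A/\epsilon}$.

Lemma 2.2 completes the proof. □

**Proof of Theorem 3.3(i)** We verify (3.6) with $A=8d^2\beta D^2$, which is at least $r_0$. From date $t$ on, proceed in rounds of two periods. At the start of round $n$, let $u$ be the myopic action, $\rho_n$ the residual loss, and $\mu$ the posterior mean of $x^*$. Thus $\rho_0=r_t$. If $\rho_n=0$, play $u$ forever.

Otherwise let $g=\nabla b(u,\theta)$. As in Lemma 3.1, $\rho_n\le E[g\cdot(x^*-\mu)]$. So some coordinate $i$ has $E[g_i(x_i^*-\mu_i)]\ge\rho_n/d$. Play $u$, and then play $u$ with its $i$th coordinate increased by $h$. The two expected losses are at most $\rho_n+\beta h^2/2$. The observed difference quotient is within $\beta h/2$ of $g_i$.

Let $\mu'$ be the posterior mean after the round. The difference quotient is orthogonal to $x_i^*-\mu_i'$, so
$$E[g_i(x_i^*-\mu_i')]\le\beta hD/2 .$$
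Choose $h$ so that this is at most $\rho_n/(2d)$. Now consider moving the $i$th coordinate of $u$ by a multiple of $\mu_i'-\mu_i$. As in Lemma 3.1, this gives
$$\frac{\rho_n}{2d}\le E[g_i(\mu_i'-\mu_i)]\le\sqrt{2\beta\,E|\mu'-\mu|^2\,(\rho_n-\rho_{n+1})}.$$
This is (3.2) with its last two terms absent and with $4d^2\beta$ in place of $\beta$. The proof of Theorem 3.1 therefore gives $\rho_n\le r_t/(1+r_tn^2/A)$.

The steps $h$ can be made uniformly as small as we wish. So (3.6) holds, and Lemma 3.2 applies. □

**Probes.** Assume (C), and fix affinely independent points $p_0,\dots,p_d\in X$. For $u\in X$, select the $d$ vectors among the $p_i-u$ whose determinant is largest in absolute value. By compactness, this value is bounded away from zero.

A *probe* at $u$ plays $u$, and then plays $u+h(p_i-u)$ for each selected $i$. It takes $d+1$ periods. By concavity, the loss in each of them is at most $L(u,\theta)+h\sup L$.

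Under (P), the difference quotients determine an estimate $\hat g$ of $g=\nabla b(u,\theta)$. As $h\to0$, $\hat g\to g$ pointwise. The convergence is uniform if the gradients are $\beta$-Lipschitz, and it is bounded under (B).

**Proof of Theorem 3.3(ii)** From date $t$, probe at $u=u_t$, and let $\hat p$ maximise $\hat g\cdot p$ over $X$. Then
$$g\cdot(\hat p-u)\ge L(u,\theta)-|\hat g-g|\operatorname{diam}X .$$
Afterwards play $u+\alpha(\hat p-u)$ forever, where $\alpha=r_t/K\le1$. As $h\to0$, the expected loss from this action is at most
$$r_t-\alpha r_t+\alpha^2K/2+o(1)=r_t-r_t^2/(2K)+o(1).$$
Hence an optimal strategy satisfies
$$U_t\le r_t-\delta^{d+1}r_t^2/(2K). \tag{A.1}$$
By (2.1), the number of dates with $\epsilon<r_t\le2\epsilon$ is at most $4K/(\delta^d(1-\delta)\epsilon)$. Apply Lemma 2.2. □

**Proof of Theorem 4.2** Carry out $T$ successive probes, each at the current myopic action. Let $\mathcal G_n$ be the information before probe $n$, let $u^n$ be its centre, and let $g_n=\nabla b(u^n,\theta)$. Put
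$$\gamma_n=E[g_n\mid\mathcal G_{n+1}]-E[g_n\mid\mathcal G_n].$$
Both terms are averages of gradients at $u^n$, so $\|\gamma_n\|_*\le S$. The first-order condition and concavity give
$$\gamma_n\cdot(x^*-u^n)\ge L(u^n,\theta)-\big|g_n-E[g_n\mid\mathcal G_{n+1}]\big|\operatorname{diam}X.$$

The mean square of $g_n-E[g_n\mid\mathcal G_{n+1}]$ is at most that of $g_n-\hat g_n$. It can be made as small as we wish by choosing the step of each probe in turn. Lemma 4.1 then shows that $\sum_{n<T}EL(u^n,\theta)$ is at most $2dSR$ plus an arbitrarily small error.

Each probe takes $d+1$ periods. Therefore
$$\inf U_0\le2d(d+1)SR\,(1-\delta)+\delta^{(d+1)T}\sup L.$$
Let $T\to\infty$. □
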